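# Imbalance, Controllability, and Gradient Descent for Every Stable Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Ma and Recht proved that gradient descent learns a linear dynamical system of its own order when the characteristic polynomial of the system satisfies a sector condition. We remove this condition. Our starting point is the change-of-basis symmetry of a linear recurrent network, which yields a matrix-valued conserved quantity. If this matrix is positive definite at initialization, it keeps the weights bounded and the network controllable throughout training. We pair it with an invariant stability penalty that vanishes at the true system. An exact identity then supplies a direction in which the loss and the penalty decrease together. As a result, gradient descent learns every stable system, from every stable initialization with positive definite imbalance, using no more recurrent units than the order of the system. The same holds with high probability for stochastic gradient descent on noisy sequences. For each fixed order, the running time is polynomial in the inverse stability margin. We prove that the degree of this polynomial must grow with the order.

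## 1 Introduction

A linear recurrent network is the simplest model trained by backpropagation through time. Even when the data come from a network of the same size, its loss is non-convex and non-coercive, and it has suboptimal stationary points. Hardt et al. (2018) showed that projected stochastic gradient descent nevertheless succeeds for a class of systems. They require the normalized characteristic polynomial of the system to map a circle into a wedge around the positive real axis. Many stable systems violate this condition, and they treat those by enlarging the model. To our knowledge, it has remained open whether gradient descent learns every stable system at its true order.

There are three obstacles. The weights can grow without changing the input–output map. The network can lose controllability and stall at a saddle. Finally, a mode that is nearly invisible in the output can reach the unit circle at bounded cost.

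The first two obstacles can be removed with an idea from Zhao et al. (2023). They attach a conserved quantity to each symmetric generator of a linear symmetry, and observe that its value, chosen at initialization, decides which part of parameter space training can visit. For a recurrent network $(A,B,C)$, their construction gives
$$Q=AA^\top-A^\top A+BB^\top-C^\top C .$$
We show that $Q\succ0$ confines training to a compact set of controllable networks. For the third obstacle we add a penalty that depends only on the spectrum of $A$, so the conservation law survives. The main difficulty is to show that the penalty creates no new stationary points, whatever the target system.

Our contributions are:

1. A proof that **positive definite imbalance** keeps a recurrent network bounded and controllable.
2. An exact identity giving a **common descent direction** for the loss and the penalty.
3. **Global convergence** of gradient descent for every stable system, with no genericity assumption and no exceptional null set of initializations.
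4. A **sample complexity bound** for stochastic gradient descent on noisy sequences of fixed length.
5. **Lower bounds** showing that the time can be exponential in the order, and that the penalty cannot simply be dropped.

Section 2 reviews earlier work. Section 3 defines the model, its symmetry and the penalty. Section 4 studies the conserved quantity, and Section 5 constructs the descent direction. Section 6 states the convergence theorems and lower bounds. Proofs not given in the main text are in the appendices.

## 2 Related Work

**Gradient descent for linear systems.** The closest result is that of Hardt et al. (2018). They work in controllable canonical form, project onto the set defined by their sector condition, and obtain polynomial bounds on that set. Their extension to other systems uses a model order that grows with the inverse stability margin. Spectral filtering (Hazan et al., 2018) and Ho–Kalman methods (Oymak and Ozay, 2019; Bakshi et al., 2023) have polynomial guarantees under their own assumptions, but do not train the recurrent weights by gradient descent. For the related problem of output estimation, Umenberger et al. (2022) prove convergence using a regularizer built from the covariance with the true state, together with an explicit change of basis. Our penalty depends on $A$ alone, and conservation replaces the change of basis.

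**Stationary points.** For white inputs and sufficient model order, the output-error criterion has no false stationary points in polynomial coordinates (Söderström, 1975; Söderström and Stoica, 1982). The divisibility conditions behind this fact go back to Meier and Luenberger (1967); see also Baratchart et al. (1992). Analogous landscape results hold for LQG control (Zheng et al., 2021; Zheng and Tang, 2026). Such results do not imply convergence, because trajectories may leave the region where they apply (Proposition 6.4).

**Conserved quantities.** Conservation laws from symmetries were developed by Kunin et al. (2021) and Zhao et al. (2023). Du et al. (2018) control their drift under discrete steps, and Min et al. (2021) derive convergence rates from imbalance in feedforward networks. Cohen-Karlik et al. (2023) use balancedness for recurrent networks with symmetric transition matrices. The matrix $Q$ is a moment map, and $Q=0$ is the Euclidean norm balancing condition of Helmke and Moore (1994). Its links with boundedness and cyclic vectors are familiar in invariant theory (Kempf and Ness, 1979; King, 1994; Nakajima, 1999). We give direct proofs of the forms we need.

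## 3 Continuous symmetries of linear recurrent networks

### 3.1 The parameter space and loss function

The parameters are $\theta=(A,B,C)\in\mathbb R^{h\times h}\times\mathbb R^h\times\mathbb R^{d\times h}$, with the Euclidean norm $|\cdot|$. The network computes
$$x_t=Ax_{t-1}+Bu_t,\qquad \hat y_t=Cx_t,\qquad x_0=0 .$$
We call $A$ *stable* if its eigenvalues lie in the open unit disc. The transfer function is
$$G(z)=C(zI-A)^{-1}B=\sum_{k\ge0}G_kz^{-k-1}=\frac{P(z)}{D(z)},$$
where $G_k=CA^kB$, $D(z)=\det(zI-A)$, and $P$ is a vector of polynomials of degree less than $h$. We write $\int$ for the average over the unit circle. The corresponding $L^2$ norm satisfies $\|G\|^2=\sum_k|G_k|^2$.

Fix $\rho\in[0,1)$ and $R>0$. A *target* is any real transfer function $G_*=P_*/D_*$ such that $\|G_*\|\le R$, the polynomial $D_*$ is monic of degree $h$ with roots in $|z|\le\rho$, and $\deg P_*<h$. Common factors are allowed, so systems of order less than $h$ are included.

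A training sequence consists of inputs $u_1,\dots,u_T$ and outputs
$$y_t=\sum_{k<t}G_{*,k}u_{t-k}+n_t .$$
The inputs are independent and centered, with unit variance and uniformly bounded fourth moments. The noise is independent of the inputs and has uniformly bounded second moments. It may include the response to an unknown initial state.

Put $E=G-G_*$. Up to a constant, the expectation of the sample loss $\frac1T\sum_t|\hat y_t-y_t|^2$ is
$$L_T(\theta)=\sum_{k<T}\Big(1-\frac kT\Big)|E_k|^2 .$$
We measure error by $L(\theta)=L_\infty(\theta)=\|E\|^2$, which accounts for all time lags.

**Example 3.1 (Several inputs).** Suppose there are $p$ inputs with identity covariance and $m$ outputs. Apply the same pair $(A,B)$ to each input channel and let $\hat y_t=\sum_jC_jx_t^{(j)}$. Stacking the $C_j$ gives exactly the loss above with $d=mp$. The entries of a stable system of order at most $h$ have a common denominator of degree $h$, so all our results apply to it. Hardt et al. (2018) use the same class of transfer functions for multiple inputs.

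### 3.2 The group action and an invariant penalty

The group $\mathrm{GL}_h$ acts by $S\cdot\theta=(SAS^{-1},SB,CS^{-1})$. This action preserves $P$, $D$ and every sample loss. The infinitesimal action of a matrix $M$ is
$$M\cdot\theta=(MA-AM,\ MB,\ -CM).$$

For stable $A$ with eigenvalues $\lambda_1,\dots,\lambda_h$, define
$$b(A)=-\log\det(I-A\otimes A)=-\sum_{i,j}\log(1-\lambda_i\lambda_j)=\sum_{k\ge1}\frac{(\operatorname{tr}A^k)^2}{k}.$$
This is a nonnegative smooth function of the coefficients of $D$. It tends to infinity as an eigenvalue approaches the circle. Our training objective is
$$\mathcal L=L_T+\Omega,\qquad \Omega=(b-\kappa)_+^2,\qquad \kappa=2h^2\log\frac{40h^2}{1-\rho}.\tag{1}$$
We set $\mathcal L=\infty$ when $A$ is not stable. If all eigenvalues lie in $|z|\le\rho$, then $b\le-h^2\log(1-\rho^2)<\kappa$. The penalty therefore vanishes near the target and introduces no bias.

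## 4 Conserved quantities of gradient flow

Define the *imbalance* $Q(\theta)=AA^\top-A^\top A+BB^\top-C^\top C$. For symmetric $M$, the quantity $\langle\theta,M\cdot\theta\rangle$ of Zhao et al. (2023) equals $\operatorname{tr}(MQ(\theta))$.

**Proposition 4.1.** *Let $\xi$ be the gradient at $\theta$ of any differentiable invariant function. Then*
$$Q(\theta-\eta\xi)=Q(\theta)+\eta^2Q(\xi),\qquad \|Q(\xi)\|_{\rm op}\le|\xi|^2 .$$
*In particular, gradient flow conserves $Q$.*

*Proof.* For symmetric $M$, the map $\theta\mapsto M\cdot\theta$ is self-adjoint. Invariance gives $\langle\xi,M\cdot\theta\rangle=0$, so the term of $\operatorname{tr}(MQ(\theta-\eta\xi))$ that is linear in $\eta$ vanishes. Also, $Q(\xi)$ is a difference of two positive semidefinite matrices, each of trace at most $|\xi|^2$. ∎

The next result turns conservation into control of the trajectory. Its proof is in Appendix A.

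**Proposition 4.2.** *Let $\mathcal Q$ be a compact set of positive definite matrices, and let $M_0>0$. Let $\mathcal K$ be the set of $\theta$ such that*
$$\operatorname{spec}A\subset\{|z|\le1\},\qquad |CA^kB|\le M_0\ \ (k<h),\qquad Q(\theta)\in\mathcal Q .$$
*Then $\mathcal K$ is compact, and $(A,B)$ is controllable at each of its points. There is a constant $K_0$ such that, at each point of $\mathcal K$, every variation $(\delta P,\delta D)$ of the coefficients is induced by a variation $\delta\theta$ with $|\delta\theta|\le K_0|(\delta P,\delta D)|$.*

Here and below, variations satisfy $\deg\delta P,\deg\delta D<h$.

**Example 4.3 (Delay line).** Let $Ae_j=\sqrt{1-j/h}\;e_{j+1}$ for $j<h$, and let $Ae_h=0$, $B=e_1$, $C=0$. Then $A$ is nilpotent and $Q=I/h$. This initialization, and every nearby one, satisfies the hypotheses of our convergence theorems.

**Example 4.4 (Balanced networks).** Let $d=1$. The isometry $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ preserves $\mathcal L$, so gradient descent preserves the set $\{A=A^\top,\ C=B^\top\}$. On this set $Q=0$ and $G_0=|B|^2$. A target with $G_{*,0}<0$ is never learned. Thus $Q\succ0$ cannot be weakened to $Q\succeq0$.

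## 5 A common descent direction

**The direction.** Write $\tilde D(z)=z^hD(1/z)$, and likewise $\tilde D_*$. If $D$ is stable, then $D$ and $\tilde D$ are coprime. Hence there is a unique polynomial $U$ of degree less than $h$ with
$$U\tilde D\equiv\tilde D_*\pmod D .$$
Define
$$H=\frac{D_*U}{D},\qquad w=\Big|\frac{D_*}{D}\Big|^2,\qquad \Pi(z)=\sum_{j=1}^h\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}.$$
Let $\mathcal V_D$ be the space of vector functions $P'/D$ with $\deg P'<h$. We write $[\,\cdot\,]_-$ for the strictly proper part of a rational function.

**Proposition 5.1.** *Let $\delta D$ be the remainder of $D_*U$ modulo $D$. There is a variation $\delta P$ for which $\delta G=-[EH]_-$. Along $(\delta P,\delta D)$,*
$$\delta b=-\int w\,(\Pi-h).\tag{2}$$
*If $E\perp\mathcal V_D$, then also*
$$\delta L=-2\langle E,EH\rangle=-2\int w\,|E|^2 .\tag{3}$$

The condition $E\perp\mathcal V_D$ says that the numerator is optimal for the current poles. The weight $w$ is the same in both formulas. When poles approach the circle, $w$ concentrates where $\Pi$ is large, and this determines the sign in (2).

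**Proposition 5.2.** *If $b(A)\ge\kappa$, then $\int w(\Pi-h)\ge1$.*

Both propositions are proved in Appendix B. They already show that, for $T=\infty$, every controllable stationary point of $\mathcal L$ has $G=G_*$ and $\Omega=0$. Without the penalty, this is the classical uniqueness result cited in Section 2.

**Gradient inequalities.** Fix $\theta_0$ with $A_0$ stable and $Q_0=Q(\theta_0)\succ0$. Let $q_0$ be the smallest eigenvalue of $Q_0$, and put
$$\ell=(\|G_{\theta_0}\|+R)^2+b(A_0)^2\ \ge\ \mathcal L(\theta_0),$$
$$\mathcal S=\{\theta:\ \mathcal L(\theta)<\ell+1,\ \ \|Q(\theta)-Q_0\|_{\rm op}\le q_0/2\}.$$

Throughout, $K_0$ denotes constants that depend only on $h,d,R,\theta_0$ and the moment bounds on the data. The letter $K$ denotes constants of the form
$$K=K_0(1-\rho)^{-ah^3},\qquad a\text{ an absolute constant}.\tag{4}$$
We write $X\lesssim Y$ for $X\le KY$. These constants do not depend on $T$ or on the particular target.

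**Proposition 5.3.** *There is $K$ such that, for all $T\in[K,\infty]$ and $\theta\in\mathcal S$,*
$$\tfrac12L\le L_T\le L,\qquad \mathcal L\lesssim|\nabla\mathcal L| .$$
*Moreover, $|\nabla\mathcal L|^2\ge2\mu\mathcal L$ on $\mathcal S$, where $\mu\in(0,1/2]$ may also depend on the target.*

The proof is in Appendix C.

## 6 Applications

**Gradient descent.** We run $\theta_{s+1}=\theta_s-\eta\nabla\mathcal L(\theta_s)$ on all entries of $(A,B,C)$, with no projection or renormalization.

**Theorem 6.1.** *Let $A_0$ be stable and $Q(\theta_0)\succ0$. There is $K$ of the form (4) such that the following holds for every target, every $T\in[K,\infty]$ and every $0<\eta\le1/K$. All iterates are stable, and they converge to a network whose transfer function is $G_*$. For $s\ge1$,*
$$L(\theta_s)\le\min\Big\{\frac K{\eta s},\ 2\ell(1-\mu\eta)^s\Big\}.$$
*Gradient flow satisfies $L(\theta(t))\le K/t$.*

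The first bound needs no separation of poles and no lower bound on Hankel singular values. Although training uses sequences of length $T$, the limit is exact at every lag.

**Stochastic gradient descent.** At each step, we replace $\nabla L_T$ by the gradient of the sample loss on a fresh sequence.

**Theorem 6.2.** *Let $A_0$ be stable and $Q(\theta_0)\succ0$. There is $K$ of the form (4) with the following property. For every target, every finite $T\ge K$, every $0<\eta\le1$ and every number of steps $N$, there is an event $\mathcal E$ of probability at least $1-KN\eta^2$ on which $\theta_0,\dots,\theta_N$ are stable, and*
$$\mathbb E[L(\theta_N);\mathcal E]\le K\min\Big\{\frac1{\eta N}+\sqrt\eta,\ \ e^{-\mu\eta N}+\frac\eta\mu\Big\}.$$

Taking $\eta=N^{-2/3}$ gives error $O(N^{-1/3})$ uniformly over targets. Taking $\eta=\log N/(\mu N)$ gives $O(\log N/N)$ for a fixed target. Both theorems are proved in Appendix D.

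**Dependence on the order.** The exponent in (4) grows with $h$. Some growth is unavoidable, even for initializations such as Example 4.3.

**Theorem 6.3.** *Let $d=1$, $T=\infty$, $1\le k\le h/2$ and $60h^2(1-\rho)\le1$. Let $\theta_0=(A_0,B_0,0)$, where $A_0$ is stable, $\|A_0\|_{\rm op}\le1$, $|B_0|\le1$ and $b(A_0)\le\kappa$. There is a target of norm $1$ and order at most $2k$ for which gradient flow on $\mathcal L$ has $L(\theta(t))\ge1/2$ for all*
$$t\le\frac1{113h^4}\Big(\frac1{60h^2(1-\rho)}\Big)^{k-1}.$$

For $h=2k$ and $1-\rho=1/(120h^2)$, this time is exponential in the order. So for this method, the polynomial guarantee of Hardt et al. (2018) has no analogue for all stable systems.

**The role of the penalty.** Positive imbalance alone does not preserve stability.

**Proposition 6.4.** *Let $h=2$ and $d=1$. For every sufficiently small multiple of any target, there is a nonempty open set of stable initializations with $Q\succ0$ from which the gradient flow of $L$ reaches the stability boundary in finite time. Along these trajectories, $L\ge3$.*

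Both negative results are proved in Appendix E.

## 7 Discussion

The sector condition is not needed for gradient descent to learn a stable linear system at its true order. The conserved imbalance allows an argument about polynomial coefficients to be applied to unconstrained recurrent weights, and an invariant penalty handles the stability boundary.

Several restrictions remain. The inputs are white, and the learner needs an upper bound $\rho$ on the pole radius. With several inputs, the recurrent weights are shared across channels; we do not treat untied realizations of minimal McMillan degree. Finally, the exponent of $1/(1-\rho)$ in the training time lies between order $h$ and order $h^3$. We do not know its true value.

## A Imbalance, boundedness and controllability

*Proof of Proposition 4.2.* The set $\mathcal K$ is closed. Suppose that $\theta_j\in\mathcal K$ and $|\theta_j|\to\infty$. A subsequence of $\theta_j/|\theta_j|$ converges to a unit vector $(A,B,C)$. By homogeneity, its imbalance is zero, $A$ is nilpotent, and $CA^kB=0$ for all $k$.

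Let $X$ be the orthogonal projection onto $\operatorname{span}\{A^kB:k\ge0\}$. Then $AX=XAX$, $XB=B$ and $CX=0$, so
$$0=\operatorname{tr}(XQ)=|XA(I-X)|^2+|B|^2 .$$
Hence $B=0$, and $\operatorname{tr}Q=0$ gives $C=0$. Now $A$ is normal and nilpotent, so $A=0$. This contradiction proves compactness.

If $(A,B)$ is not controllable, there is a complex unit vector $v$ with $v^*A=\lambda v^*$ and $v^*B=0$. Since $|Av|\ge|v^*Av|=|\lambda|$,
$$v^*Qv=|\lambda|^2-|Av|^2-|Cv|^2\le0 .$$
This is impossible when $Q\succ0$.

A controllable network has the form $S\cdot\theta_c(P,D)$, where the controllable canonical form $\theta_c$ is affine in the coefficients. The map $(P',D')\mapsto S\cdot\theta_c(P',D')$ is a smooth right inverse of $\theta\mapsto(P,D)$ through this network. So the differential of $\theta\mapsto(P,D)$ is surjective on $\mathcal K$. By compactness, it has uniformly bounded right inverses. ∎

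## B The common descent direction

We abbreviate $\frac1{2\pi i}\oint_{|z|=1}f\,dz$ to $\oint f$, so that $\oint f=\int zf$. On the circle, $\overline D=z^{-h}\tilde D$. By Cauchy's theorem, if $f$ is analytic on the closed disc, then $\oint f/D$ depends only on $f$ modulo $D$.

### B.1 The derivative identities

*Proof of Proposition 5.1.* Write $E=F/(DD_*)$, where $F=PD_*-P_*D$ has degree less than $2h$. Write $D_*U=WD+\delta D$. Then
$$P\,\delta D=FU+(P_*U-PW)D .$$
Let $\delta P$ be the remainder of $P_*U-PW$ modulo $D$. We obtain
$$\delta G=\frac{\delta P}D-\frac{P\,\delta D}{D^2}=-\frac{FU}{D^2}+\text{a polynomial}.$$
The left side is strictly proper and $FU/D^2=EH$, so $\delta G=-[EH]_-$. Polynomials are orthogonal to $E$, and hence $\delta L=-2\langle E,EH\rangle$.

To prove (3), it suffices to treat one output coordinate and then sum. Put $\tilde F=z^{2h-1}F(1/z)$, so that $\overline E=z\tilde F/(\tilde D\tilde D_*)$ on the circle. Orthogonality to $\mathcal V_D$ means that
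$$\oint\frac{z^j\tilde F}{\tilde D\tilde D_*D}=0\qquad(0\le j<h).$$
Thus the integrand for $j=0$ has no poles in the disc, and $D$ divides $\tilde F$. Write $\tilde F=D\tilde J$. Then $F=\tilde DJ$, where $J=z^{h-1}\tilde J(1/z)$ has degree less than $h$. Using $U/\tilde D_*\equiv1/\tilde D$ modulo $D$,
$$\langle E,EH\rangle=\oint\frac{\tilde JJU}{\tilde D_*D}=\oint\frac{\tilde JJ}{\tilde DD}=\int\frac{|J|^2}{|D|^2}.$$
Since $|E|=|J|/|D_*|$ on the circle, this proves (3).

For (2), put $\beta(z)=\sum_j\lambda_j/(1-z\lambda_j)$. When the roots are simple, $\delta\lambda_i=-\delta D(\lambda_i)/D'(\lambda_i)$, and so
$$\delta b=2\sum_i\beta(\lambda_i)\,\delta\lambda_i=-2\oint\frac{\beta\,\delta D}{D}.$$
The outer equality extends to repeated roots by continuity. Since $\delta D\equiv D_*\tilde D_*/\tilde D$ modulo $D$, we get $\delta b=-2\int w\,z\beta(z)$. The roots are closed under conjugation, so $2\operatorname{Re}(z\beta(z))=\Pi(z)-h$ on the circle. Taking real parts proves (2). ∎

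### B.2 The sign of the penalty derivative

We use the following elementary fact. The points of the circle within distance $r\le1$ of a given complex number have normalized measure at most $r$. Indeed, they all lie within angle $2\arcsin r\le\pi r$ of any one of them.

*Proof of Proposition 5.2.* Let $\gamma=\int w$ and $\varphi=w/\gamma$.

**Step 1: $\gamma$ is large.** The Gram matrix of $z^j/D$, for $0\le j<h$, has determinant
$$\prod_{i,j}(1-\lambda_i\bar\lambda_j)^{-1}=e^b .$$
For simple roots, this follows by passing to the basis $1/(z-\lambda_i)$ and applying Cauchy's determinant formula; the Vandermonde factors cancel. The general case follows by continuity.

Each diagonal entry equals $\int|D|^{-2}$, so Hadamard's inequality gives $\int|D|^{-2}\ge e^{b/h}$. As $|D_*|\ge(1-\rho)^h$ on the circle,
$$\gamma\ge(1-\rho)^{2h}e^{\kappa/h}=(40h^2)^{2h}.$$

**Step 2: $\varphi$ is concentrated.** Let $Z=\{\varphi\ge1/2\}$. Then $\int_Z\varphi\ge1/2$, and Cauchy–Schwarz gives $|Z|\int\varphi^2\ge1/4$. On $Z$ we have $|D|^2\le2\cdot4^h/\gamma$. So every point of $Z$ lies within distance
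$$\frac{2\sqrt2}{40h^2}\le\frac1{14h^2}$$
of a root of $D$. It follows that $|Z|\le1/(14h)$ and $\int\varphi^2\ge7h/2\ge h+2$.

**Step 3: $\Pi$ dominates $\varphi$.** Put $\lambda_0=0$. The Takenaka–Malmquist functions
$$\phi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{i<j}\frac{1-\bar\lambda_iz}{z-\lambda_i},\qquad 0\le j\le h,$$
form an orthonormal basis of the strictly proper functions with denominator $zD$. On the circle, $\sum_j|\phi_j|^2=\Pi+1$. Expanding $D_*/(zD)$ in this basis and applying Cauchy–Schwarz gives $\varphi\le\Pi+1$.

Combining the three steps,
$$\int w(\Pi-h)\ge\gamma\Big(\int\varphi^2-h-1\Big)\ge\gamma\ge1 .\qquad∎$$

## C Gradient inequalities

### C.1 Uniform estimates

Assume that $T\ge2h$, and let $\theta\in\mathcal S$. For $k<h$ we have $|E_k|^2\le2(\ell+1)$. Hence $\mathcal S$ lies in a compact set $\mathcal K$ from Proposition 4.2 that does not depend on $\rho$, $T$ or the target. In particular, $\theta$ and the coefficients of $P,D,P_*,D_*$ are bounded by $K_0$.

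If $r$ is the spectral radius of $A$, then $e^{-b}\le2^{h^2}(1-r^2)$. Since $b\le\kappa+\sqrt{\ell+1}$, all roots of $D$ and $D_*$ lie in $|z|\le1-\Delta$, where
$$\Delta=(1-\rho)^{2h^2}/K_0 .$$
Both polynomials have modulus at least $(\Delta/2)^h$ on $|z|\ge1-\Delta/2$. Any quantity bounded by $K_0\Delta^{-O(h)}$ is of the form (4). This gives the following estimates.

**(i) Decay of the error.** The coefficients of $F=EDD_*$ are at most $4^h\|E\|$. Cauchy's estimate gives
$$|E_k|\lesssim(1-\Delta/2)^k\|E\|,\qquad \sum_kk^2|E_k|^2\lesssim\|E\|^2\lesssim1 .$$

**(ii) Size of the direction.** Hermite's interpolation formula reads
$$U(z)=\frac1{2\pi i}\oint_{|y|=1}\frac{\tilde D_*(y)}{\tilde D(y)}\,\frac{D(y)-D(z)}{(y-z)D(y)}\,dy .$$
It shows that the coefficients of $U$ are $\lesssim1$. The same then holds for the variations in Proposition 5.1 and for $\|H\|_\infty$. Also $1/\min w\lesssim1$.

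**(iii) Smoothness.** By Rouché's theorem, there is $r_0$ with $1/r_0\lesssim1$ such that, on the ball of radius $r_0$ about $\theta$, all poles lie in $|z|<1-\Delta/2$ and $|D|\ge\frac12(\Delta/2)^h$ outside that disc. On this ball, $G_k$ and its first two parameter derivatives are $\lesssim(1-\Delta/2)^k$. The first two derivatives of $b$ are $\lesssim1$. Consequently, $\nabla\mathcal L$ is bounded by $K$ and is $K$-Lipschitz there.

**Lemma C.1.** *Let $V=\min\{\mathcal L,\ell+1\}$. There is $\Lambda\lesssim1$ such that, for every $\theta\in\mathcal S$ and every increment $\zeta$,*
$$V(\theta+\zeta)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\zeta\rangle+\Lambda|\zeta|^2 .$$

*Proof.* For $|\zeta|\le r_0$, use (iii). For $|\zeta|>r_0$, the right side is at least $\ell+1$ once $\Lambda\ge K/r_0+(\ell+1)/r_0^2$. ∎

### C.2 Proof of Proposition 5.3

By (i), $0\le L-L_T\lesssim L/T$. This proves the first claim for $T\ge K$.

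**The uniform inequality.** Decompose $E=E'+E''$ orthogonally, with $E'=P'/D\in\mathcal V_D$. The function $E''$ is the error of the numerator $P-P'$. Formula (3) therefore gives
$$\langle E'',E''H\rangle\ge c\|E''\|^2,\qquad c=\min w .$$
Take the direction of Proposition 5.1 and add $-\alpha P'$ to $\delta P$, where $\alpha=c+2\|H\|_\infty^2/c$. Then $\delta G=-[EH]_--\alpha E'$, and
$$\delta L\le-2c\|E''\|^2+4\|H\|_\infty\|E'\|\|E\|-2\alpha\|E'\|^2\le-c\|E\|^2 .$$
The last step uses $4\|H\|_\infty\|E'\|\|E\|\le c\|E\|^2+4\|H\|_\infty^2\|E'\|^2/c$.

By (ii), the coefficients of this direction are $\lesssim1$, and $\|\delta G\|\lesssim\|E\|$. Thus (i) gives
$$|\delta L-\delta L_T|\le\frac2T\Big(\sum_kk^2|E_k|^2\Big)^{1/2}\|\delta G\|\lesssim\frac LT .$$
For $T\ge K$, we conclude that $\delta L_T\le-cL/2$.

The variation $\delta D$ has not changed. Writing $\nu=(b-\kappa)_+$, formula (2) and Proposition 5.2 give $\delta\Omega\le-2\nu$. By Proposition 4.2, the direction lifts to some $\delta\theta$ with $|\delta\theta|\lesssim1$. Therefore
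$$L\lesssim|\nabla L_T|,\qquad L+\nu\lesssim|\nabla\mathcal L| .\tag{5}$$
Since $\nu\le\sqrt{\ell+1}$, this proves $\mathcal L\lesssim|\nabla\mathcal L|$.

**The inequality with $\mu$.** In this part, $K'$ denotes constants that may depend on the target. By (5) and (iii), we have $\nu\lesssim|\nabla\mathcal L|$ and $|\nabla L_T|\lesssim|\nabla\mathcal L|$. It therefore suffices to prove $L_T\le K'|\nabla L_T|^2$. When $\|E\|$ is bounded below, this follows from (5).

For small $\|E\|$, we use the straight-line direction of Hardt et al. (2018). The coefficients of $F=PD_*-P_*D$ are affine in $(P,D)$, and they vanish on a nonempty affine space. The nearest point $(P^\circ,D^\circ)$ of that space satisfies
$$|(P^\circ-P,\ D^\circ-D)|\le K'\|E\| .$$
Along this direction,
$$\delta G=-ED^\circ/D=-E+E(D-D^\circ)/D .$$
Hence $\delta L_T\le-2L_T+K'\|E\|^3\le-L_T$ when $\|E\|$ is small enough. Lifting the direction gives $L_T\le K'\|E\|\,|\nabla L_T|$. Since $\|E\|^2\le2L_T$, the claim follows. ∎

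## D Convergence of gradient descent

### D.1 Exact gradients

*Proof of Theorem 6.1.* Take $\eta\le\min\{1,\ 1/(2\Lambda),\ q_0/(4\ell)\}$. Suppose that $\theta_0,\dots,\theta_s\in\mathcal S$ and that $\mathcal L$ has not increased along these iterates. Lemma C.1 gives
$$V(\theta_{s+1})\le\mathcal L(\theta_s)-\frac\eta2|\nabla\mathcal L(\theta_s)|^2\le\ell .\tag{6}$$
Thus $V(\theta_{s+1})=\mathcal L(\theta_{s+1})$, and $A_{s+1}$ is stable. Summing (6) and applying Proposition 4.1,
$$\|Q(\theta_{s+1})-Q_0\|_{\rm op}\le\eta^2\sum_{j\le s}|\nabla\mathcal L(\theta_j)|^2\le2\eta\ell\le q_0/2 .$$
By induction, all iterates lie in $\mathcal S$.

Write $\mathcal L_s=\mathcal L(\theta_s)$. Proposition 5.3 and (6) give
$$\mathcal L_{s+1}\le\mathcal L_s-\eta\mathcal L_s^2/K,\qquad \mathcal L_{s+1}\le(1-\mu\eta)\mathcal L_s .$$
The first inequality increases $1/\mathcal L_s$ by at least $\eta/K$ at each step. Both stated bounds now follow from $L\le2\mathcal L$.

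By (6), the step lengths are at most $\sqrt{2\eta\mathcal L_s}$, which is summable. The iterates therefore converge. The limit has poles in $|z|\le1-\Delta$ and has zero error.

Gradient flow conserves $Q$ and decreases $\mathcal L$. It thus stays in $\mathcal S$, whose closure is a compact set of stable networks. It exists for all time and satisfies $\dot{\mathcal L}\le-\mathcal L^2/K$. ∎

### D.2 Stochastic gradients

*Proof of Theorem 6.2.* Let $\xi_s$ be the sample gradient plus $\nabla\Omega(\theta_s)$. Its conditional mean is $\nabla\mathcal L(\theta_s)$.

On $\mathcal S$, its conditional second moment is $\lesssim1$, uniformly in $T$. To see this, note that the sample gradient is the average over $t$ of $2(\nabla\hat y_t)^\top(\hat y_t-y_t)$. By (i) and (iii), the noiseless error and $\nabla\hat y_t$ are linear filters of the inputs with coefficients of $\ell^1$ norm $\lesssim1$. Their fourth moments are therefore $\lesssim1$. The noise is independent of them.

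Let $\tau$ be the first index with $\theta_\tau\notin\mathcal S$, and let $\mathcal E=\{\tau>N\}$. Define
$$Y=\eta^2\sum_{s<\tau\wedge N}|\xi_s|^2,\qquad Z_j=-\eta\sum_{s<\tau\wedge j}\big\langle\nabla\mathcal L(\theta_s),\ \xi_s-\nabla\mathcal L(\theta_s)\big\rangle .$$
Then $Z_j$ is a martingale, and $\mathbb EY+\mathbb EZ_N^2\lesssim N\eta^2$.

Each sample loss is invariant, so Proposition 4.1 applies to every step. Together with Lemma C.1, it gives for $j\le N$
$$V(\theta_{j\wedge\tau})\le\ell+Z_j+\Lambda Y,\qquad \|Q(\theta_{j\wedge\tau})-Q_0\|_{\rm op}\le Y .$$
So $\tau\le N$ requires either $\max_jZ_j\ge1/2$ or $Y\ge\min\{1/(2\Lambda),q_0/2\}$. The inequalities of Doob and Markov give $\mathbb P(\tau\le N)\lesssim N\eta^2$.

Put $v_s=\mathbb E[\mathcal L(\theta_s);\tau>s]$. Lemma C.1, Proposition 5.3 and Jensen's inequality yield
$$v_{s+1}\le v_s-\eta v_s^2/K+K\eta^2,\qquad v_{s+1}\le(1-\mu\eta)v_s+K\eta^2 .$$
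The second recursion gives $v_N\le\ell e^{-\mu\eta N}+K\eta/\mu$.

For the first, put $v_*=K\sqrt{2\eta}$. While $v_s\ge v_*$, the reciprocal $1/v_s$ increases by at least $\eta/(2K)$ per step. Once $v_s<v_*$, all later values are at most $v_*+K\eta^2$. Hence $v_N\lesssim1/(\eta N)+\sqrt\eta$. Finally, $L\le2\mathcal L$ on $\mathcal S$. ∎

## E Lower bounds

### E.1 Slow convergence

We use a theorem of Davies and Simon (2006). For an $h\times h$ matrix $A$ and a point $z\notin\operatorname{spec}A$ with $|z|\ge\|A\|_{\rm op}$,
$$\|(zI-A)^{-1}\|_{\rm op}\le\frac{\cot(\pi/4h)}{\operatorname{dist}(z,\operatorname{spec}A)} .$$

*Proof of Theorem 6.3.* By the fact at the start of Appendix B.2, some $\zeta$ on the circle has distance at least $1/(2h)$ from $\operatorname{spec}A_0$. This spectrum is closed under conjugation, so $\|(I-\zeta A_0)^{-1}\|_{\rm op}\le3h^2$.

Put $r=1/(15h^2)$. If $|\theta-\theta_0|\le r$ and $|y-\zeta|\le r$, a Neumann series gives $\|(I-yA)^{-1}\|_{\rm op}\le6h^2$. Since $|C|\le r$ and $|B|\le1+r$, the function
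$$\psi(y)=C(I-yA)^{-1}B$$
has modulus at most $1/2$ on this disc.

Consider the sequence $f_t=\binom t{k-1}(\rho\zeta)^{t-k+1}$, whose transfer function is $(z-\rho\zeta)^{-k}$. By Cauchy–Schwarz,
$$(1-\rho^2)^{-k}=\sum_{j\ge0}\binom{j+k-1}{k-1}\rho^{2j}\le\|f\|\,(1-\rho^2)^{-1/2}.$$
One of $\operatorname{Re}f$ and $\operatorname{Im}f$ has norm at least $\|f\|/\sqrt2$. Normalize that sequence to define $G_*$. This is a real system of order at most $2k$, with poles of modulus $\rho$.

For stable $A$, we have $\sum_tG_tf_t=\psi^{(k-1)}(\rho\zeta)/(k-1)!$. Apply Cauchy's estimate on the disc of radius $r/2$ about $\rho\zeta$. For $|\theta-\theta_0|\le r$, this gives
$$|\langle G,G_*\rangle|\le\frac{\sqrt2}2\Big(\frac2r\Big)^{k-1}\big(2(1-\rho)\big)^{k-1/2}\le\epsilon,\qquad \epsilon=\frac14\big(60h^2(1-\rho)\big)^{k-1}.$$
So $\mathcal L\ge L\ge1-2\epsilon\ge1/2$ on this ball, while $\mathcal L(\theta_0)=1$. The penalty keeps the flow stable. Until the flow leaves the ball,
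$$|\theta(t)-\theta_0|^2\le t\int_0^t|\dot\theta|^2\,dt'\le2\epsilon t .$$
The exit time is therefore at least $r^2/(2\epsilon)$, which exceeds the stated bound. ∎

### E.2 Loss of stability without the penalty

*Proof of Proposition 6.4.* Consider the boundary point $\bar\theta$ given by
$$A=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}2\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.$$
Its imbalance is $Q(\bar\theta)=\begin{pmatrix}2&1\\1&2\end{pmatrix}\succ0$.

Near $\bar\theta$, the poles $\lambda_1,\lambda_2$ and their residues $r_1,r_2$ are analytic functions of $\theta$. Their values at $\bar\theta$ are $0,1$ and $2,0$, respectively. Put $\sigma=1-\lambda_2^2$. Where $\sigma>0$, we have $L=f+r_2^2/\sigma$, with $f$ analytic near $\bar\theta$. For the zero target,
$$f=\frac{r_1^2}{1-\lambda_1^2}+\frac{2r_1r_2}{1-\lambda_1\lambda_2},\qquad f(\bar\theta)=4 .$$
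First-order perturbation of the eigenvalues and eigenvectors at $\bar\theta$ gives
$$\delta r_2=3(\delta C_2+\delta A_{12}),\qquad \delta\sigma=-2(\delta A_{12}+\delta A_{22}),\qquad \delta f=4\,\delta(CB).$$
The projection of $\nabla f$ onto the span of $\nabla r_2$ and $\nabla\sigma$ is thus $\alpha\nabla r_2+\beta\nabla\sigma$, with $\alpha=8/9$ and $\beta=2/3$. In particular, $\beta>\alpha^2/4$. For a sufficiently small multiple of any target, this strict inequality persists with the corresponding $\alpha$ and $\beta$, and $f>3$ near $\bar\theta$.

Write $L=\omega+\bar f$, where
$$\omega=r_2^2/\sigma+\alpha r_2+\beta\sigma .$$
Then $\omega>0$ for $\sigma>0$. The function $\bar f$ is analytic, and its gradient at $\bar\theta$ is orthogonal to $\nabla r_2$ and $\nabla\sigma$. With $x=r_2/\sigma$,
$$\nabla\omega=(2x+\alpha)\nabla r_2+(\beta-x^2)\nabla\sigma .$$
The pair of coefficients is bounded away from zero, uniformly in $x$, and the two gradients are linearly independent. So on a small ball about $\bar\theta$, we have $|\nabla\omega|\ge c>0$ and $|\langle\nabla\omega,\nabla\bar f\rangle|\le\frac12|\nabla\omega|^2$.

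Along the gradient flow of $L$ in this ball, there is then a constant $c'$ such that
$$\dot\omega\le-\tfrac12|\nabla\omega|^2\le-c^2/2,\qquad |\dot\theta|\le-c'\dot\omega .$$
Start close to $\bar\theta$, with $\sigma>0$ and $\omega$ small. These conditions define a nonempty open set. The trajectory has length at most $c'\omega(\theta_0)$, so it stays in the ball. It cannot remain in $\{\sigma>0\}$ beyond time $2\omega(\theta_0)/c^2$. It therefore reaches $\sigma=0$ in finite time, and $L\ge f>3$ until then. ∎
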